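# Trading Subjects for Basis Functions in Marginal Product Basis Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional functional data can be represented in a marginal product basis, a set of $K$ separable functions learned from $N$ subjects. In imaging studies $K$ may be far larger than $N$. We determine how many subjects are needed when the field is Gaussian, is observed without noise, and is exactly a combination of $K$ independent separable functions with nonsingular scores. Suppose that each of $D\ge2$ coordinates has marginal rank $m$, and that $m\le K<m^D/2$. To reach zero error with $K+J$ separable functions, $0\le J\le K$, the worst-case number of subjects has exact order $\min\{K,\;Km\log_m(K)/(J+1)\}$, with constants independent of $D$. Thus a basis of $K$ functions needs as many subjects as unstructured principal components, while a basis of $2K$ functions needs only order $m\log_mK$. The gain persists under misspecification. For every centered Gaussian field, $2K$ functions learned from $O(D\sqrt{Km\log m})$ subjects achieve the best $K$-term error up to a constant factor and an optimization tolerance, with high probability. The estimators are not claimed to be computationally efficient.

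*Keywords:* functional data; basis representation; tensor decomposition; minimax lower bound

## 1 Introduction

In functional data analysis, a sample $U_1,\dots,U_N$ from a random function $U$ is usually expanded in a finite basis before inference begins. For domains of dimension $D>1$, Consagra, Venkataraman and Qiu (2021) propose to learn a *marginal product basis* (MPB). This consists of the $K$ multiplicatively separable functions, not necessarily orthogonal, whose span fits the sample best. Their Theorem 2.1 bounds the error on a new subject by three approximation terms and a sampling term $O_p(N^{-1/2})$, with $K$ fixed and $N\to\infty$. Their diffusion MRI analysis, however, takes $K=500$ and $N=50$. Functional principal component analysis (FPCA) cannot learn more than $N$ directions from $N$ subjects, so we ask how many more separability can supply.

The general guarantee available for this problem makes no use of separability. Cohen et al. (2015) show that order $K$ Gaussian combinations of the columns of a matrix preserve the error of every rank-$K$ projection up to a constant factor. Hence order $K$ Gaussian subjects suffice for any family of $K$-dimensional spans. The tensor sketches of Song, Woodruff and Zhong (2019) likewise have size at least the rank. Some structured families need much less, as $k$-means clustering does (Makarychev, Makarychev and Razenshteyn, 2019). Recently, Wong and Klute (2026) compared Kronecker product subspaces with principal components through large-sample expansions.

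Identifiability theory does give recovery from few subjects, but it requires the unknown factors to be generic or to satisfy rank conditions (Kruskal, 1977; Chiantini and Ottaviani, 2012; Lovitz and Petrov, 2023). Closest in method is the dimension count of Wax and Ziskind (1989), who identify sources from few snapshots of a sensor array under a linear independence condition on its steering vectors. Separable functions have many short linear dependencies, and we impose no such conditions.

We show that the answer depends on the number $J$ of additional functions the analyst will accept. For Gaussian fields with an exact $K$-term MPB and nonsingular scores, we prove matching upper and lower bounds on the number of subjects. With $J=0$, exactly $K$ subjects are needed, so no $K$-term estimator improves on FPCA in this respect. As $J$ grows, the requirement eventually falls in proportion to $1/J$, and its order does not depend on $D$. We then show that refitting on fresh subjects retains a polynomial saving in $K$ for arbitrary Gaussian fields. We know of no earlier bounds that describe this trade-off.

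Section 2 sets out the model and the sample size bounds. Section 3 constructs the estimators and treats misspecification. Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Marginal Product Models

### 2.1 Background and Model Description

Let $\mathcal H=\mathbb L^2(\mathcal M_1\times\cdots\times\mathcal M_D)$ with $D\ge2$. Fix a subspace $H_d\subset\mathbb L^2(\mathcal M_d)$ of dimension $m\ge2$ for each $d$. Put $\mathcal H_m=\bigotimes_dH_d$ and
$$\mathcal L=\Big\{\prod_{d=1}^D\xi_d(x_d):\ \xi_d\in H_d\Big\}.$$
We observe independent copies $U_1,\dots,U_N$ of a centered random function $U$ with covariance eigenvalues $\rho_1\ge\rho_2\ge\cdots$. The generalization error of a subspace $V$ is
$$r(V)=\mathbb E\|U-P_VU\|^2,$$
where $P_V$ is the orthogonal projection. The letters $c$ and $C$ denote positive absolute constants.

**Definition 2.1 (Exact model).** The class $\mathcal G_K$ consists of the fields $U=\sum_{k=1}^Kb_k\zeta_k$, where $\zeta_1,\dots,\zeta_K\in\mathcal L$ are linearly independent and $b$ is centered Gaussian with nonsingular covariance.

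On $\mathcal G_K$, the three approximation errors in the bound of Consagra et al. vanish, and only the sampling error remains.

**Definition 2.2 (Required sample size).** Let
$$\mathcal R(N,K,J)=\inf_{\widehat V}\ \sup_{U\in\mathcal G_K}\frac{\mathbb E\,r(\widehat V)}{\mathbb E\|U\|^2},$$
where $\widehat V$ ranges over estimators spanned by at most $K+J$ elements of $\mathcal L$. Let $N^*(K,J)$ be the least $N$ with $\mathcal R(N,K,J)=0$.

A normalized element of $\mathcal L$ has $D(m-1)$ parameters. Our bounds involve a smaller quantity, the number of parameters that can vary while the function stays in an $L$-dimensional space:
$$p(L)=\max\Big\{\sum_{d=1}^D(n_d-1):\ n_d\in\{1,\dots,m\},\ \prod_dn_d\le L\Big\}.$$
For $L\le m^D$ and $t=\lfloor\log_mL\rfloor$,
$$p(L)=t(m-1)+\lfloor L/m^t\rfloor-1.\tag{1}$$
In particular, $p(K)$ has order $m\log_mK$ when $m\le K\le m^D$.

### 2.2 Sample Size Requirements

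**Theorem 2.1 (Number of Subjects).** *Let $K\ge2$, $2K<m^D$ and $0\le J\le K$.*

*(i) $N^*(K,0)=K$.*

*(ii) We have*
$$c\min\Big\{K,\frac{Kp(K)}{J+1}\Big\}\ \le\ N^*(K,J)\ \le\ C\min\Big\{K,\frac{Kp(K)}{J+1}\Big\}.$$

*(iii) If $K$ is a power of $m$, $J/K\to0$ and $J/p(K)\to\infty$, then, uniformly in $m$ and $D$,*
$$N^*(K,J)=(1+o(1))\,\frac{Kp(K)}{J}.$$

*The lower bounds also hold for estimators that return an arbitrary subspace of dimension $K+J$.*

The first $p(K)$ additional functions change the requirement by at most a constant factor. Beyond that point, the product $N^*J$ stays of order $Kp(K)$. For $m=2$, doubling the basis reduces the requirement from $K$ subjects to order $\log K$.

The example behind (i) is simple. List $K+1$ orthonormal tensor product functions $a_0,\dots,a_K$ so that neighbours differ in a single factor. Every combination of two neighbours is separable. A hyperplane of their span whose normal has nonzero coordinates $\alpha_i$ therefore has the MPB
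$$\alpha_{i+1}a_i-\alpha_ia_{i+1},\qquad i=0,\dots,K-1.\tag{2}$$
Separability thus says essentially nothing about which hyperplane generated the data.

The next result measures the error that remains when there are too few subjects.

**Theorem 2.2 (Generalization Error).** *Let $2K<m^D$.*

*(i) If $N\le K-2m$, then*
$$\mathcal R(N,K,J)\ge\frac{m}{12(N+2m)}-\frac{J}{2K},$$
*even when the supremum is restricted to fields with $\rho_1=\dots=\rho_K$.*

*(ii) Let $U\in\mathcal G_K$, $N\ge1$ and $h=\lfloor KD(m-1)/N\rfloor$. Almost surely, every span $V'$ of at most $K$ elements of $\mathcal L$ that contains the sample has $r(V')\le\rho_1+\dots+\rho_h$.*

Part (ii) applies to the empirical optimal MPB of Consagra et al., which has zero training error on $\mathcal G_K$. For equal eigenvalues, it misses at most a fraction $D(m-1)/N$ of the variance. By (i), no $K$-term estimator can improve on this worst case by more than a factor $CD$ when $m\le N\le K-2m$.

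## 3 Estimation

### 3.1 Exact Recovery

Since the true span need not be identifiable, we enclose it in a slightly larger space. For a semialgebraic set $X\subset\mathcal L$ that is closed under scalar multiplication, let $\operatorname{pdim}X$ be the dimension of its set of unit vectors. A batch of $n$ subjects is a tensor $Y\in\mathcal H_m\otimes\mathbb R^n$. Partition the set
$$\Sigma=\Big\{\sum_{k=1}^Kz_k\otimes c_k:\ z_k\in X,\ c_k\in\mathbb R^n\Big\}$$
into finitely many semialgebraic $C^1$ submanifolds. Let $T_Y$ be the tangent space at $Y$ of the piece containing $Y$, and define
$$B_X(Y)=\{w\in\mathcal H_m:\ w\otimes\mathbb R^n\subset T_Y\}.$$
Set $B_X(Y)=\{0\}$ if $Y\notin\Sigma$.

**Proposition 3.1.** *The subspace $B_X(Y)$ has dimension at most $K(1+\operatorname{pdim}X/n)$. If $V$ is spanned by at most $K$ elements of $X$, then $V\subset B_X(Y)$ for almost every $Y\in V\otimes\mathbb R^n$.*

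Taking $X=\mathcal L$ already gives a large saving. For $D=3$, $m=64$ and $K=4096$, a basis of $K$ functions needs $4096$ subjects. With $189$ subjects, the separable functions in $B_{\mathcal L}(Y)$ span at most $2K$ dimensions and include every $\zeta_k$.

To remove the dependence on $D$, we shrink $X$ in stages, using fresh subjects at each stage.

1. Write $U_1=z_1+\dots+z_K$ with $z_l\in\mathcal L$. Let $X$ contain zero and the elements of $\mathcal L$ whose factors are parallel to those of some nonzero $z_l$ in all but at most $2K-2$ coordinates.
2. Replace $X$ by $\mathcal L\cap B_X(Y)$ three times, using batches of sizes $1$, $\;8p(K)+1$ and $\lfloor Kp(2K-1)/(J+1)\rfloor+1$.
3. Return a maximal linearly independent subset of $X$.

**Theorem 3.2 (Exact Recovery).** *Let $m\le K\le m^D$ and $J\ge0$. Suppose that $U=\sum_{k\le K}b_k\zeta_k$, where the $\zeta_k\in\mathcal L$ are linearly independent and $b$ has a Lebesgue density. The procedure uses at most*
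$$\frac{Kp(2K-1)}{J+1}+8p(K)+4$$
*subjects. Almost surely it returns at most $K+J$ functions whose span contains every $\zeta_k$.*

### 3.2 Sequential Fitting Under Misspecification

The tangent space construction requires an exact model. For general fields we use least squares. Split the sample into $R$ batches of size $n$, and fix ranks $K_1,\dots,K_R$ and a tolerance $\eta>0$. Starting from $V_0=\{0\}$, obtain $V_t$ by adding at most $K_t$ elements of $\mathcal L$ to $V_{t-1}$. These are chosen, without reference to later batches, to bring the mean squared residual on batch $t$ within $\eta$ of its infimum. The tolerance is needed because the infimum may not be attained. Put $\Lambda=D^2m\log m$.

**Theorem 3.3 (Oracle Inequalities).** *Let $U$ be any centered Gaussian element of $\mathcal H$. Fix linearly independent $\zeta_1,\dots,\zeta_K\in\mathcal L$ with span $V^*$, and put $\tau=r(V^*)+\eta$.*

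*(i) Take $R=2$, $K_1=K_2=K$ and $n\ge C\sqrt{K\Lambda}$. Then $r(V_2)\le C\tau$ with probability at least $1-Ce^{-cn}$.*

*(ii) Suppose that the scores in $P_{V^*}U=\sum_kb_k\zeta_k$ have positive variances and a correlation matrix with condition number at most $\kappa$. For $0<\delta\le1/2$ and $R\ge2$, take*
$$K_1=K,\qquad K_{t+1}=2\lceil\delta^tK\rceil,\qquad n\ge C\max\{\Lambda/\delta,\ \delta^{R-1}K\}.$$
*Then $V_R$ uses at most $(1+4\delta)K+2R$ functions, and $r(V_R)\le(C\kappa)^R\tau$ with probability at least $1-CRe^{-cn}$.*

Neither part restricts the angles between the $\zeta_k$ or the sizes of the score variances. Part (i) uses order $\sqrt K$ subjects when $K$ is large relative to $\Lambda$. In contrast, no $K$-term estimator with $N<K$ satisfies such an inequality for all fields and all $\eta$ (Remark S1).

In (ii), fix $\gamma>0$ and take $\delta\le K^{-\gamma}$ and $R=1+\lceil1/\gamma\rceil$. Then $O_\gamma(\Lambda/\delta)$ subjects suffice, and the error factor depends only on $\gamma$ and $\kappa$. The fields behind the lower bound in Theorem 2.1(ii) have $\kappa=1$. Within the range of that theorem, for $K\ge m$ and $\delta K\ge p(K)$, this sample size is therefore optimal up to a factor $O_\gamma(D^2\log m)$.

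## 4 Discussion and Future Work

In the exact Gaussian model, separability reduces the worst-case number of subjects needed for zero error only when the fitted basis is larger than the true one. Theorem 2.1 gives the rate of exchange. These are worst-case statements, and particular fields may be identifiable from far fewer subjects.

Two questions remain open. For arbitrary Gaussian fields and $2K$ functions, our bounds leave a gap between $p(K)$ and $\sqrt{K\Lambda}$ subjects. Also, our estimators rely on semialgebraic decomposition or global tensor approximation, and we do not know whether polynomial-time methods achieve the same trade-off.

# SUPPLEMENTARY MATERIAL

## S1 Theory and Proofs

### Notation and Cited Results

Choose orthonormal marginal bases and identify $\mathcal H_m$ with $(\mathbb R^m)^{\otimes D}$, of dimension $M=m^D$. Products of basis vectors are called *coordinate tensors*. We use the following results.

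**(F1)** (van den Dries, 1998.) A semialgebraic set has a finite partition into semialgebraic $C^1$ submanifolds, which can be chosen uniformly in semialgebraic families. Its boundary has measure zero. Semialgebraic maps do not increase dimension, and the dimension of a family is at most that of its base plus that of its largest fibre. A set of dimension $\nu$ has a projection onto some $\nu$ coordinates with nonempty interior. Semialgebraic families admit semialgebraic selections, so all choices in Section 3.1 can be made measurably.

**(F2)** (Lovitz and Petrov, 2023.) If $n$ nonzero product tensors form a circuit, that is, a minimal linearly dependent family, then their factors are all parallel in all but at most $n-2$ coordinates.

**(F3)** (Warren, 1968; Pollack and Roy, 1993.) Any $s$ polynomials of degree at most $\Delta\ge1$ in $v$ real variables realize at most $(C\Delta s)^v$ sign vectors in $\{-,0,+\}^s$.

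**(F4)** (Guruswami and Sinop, 2012.) Every matrix has at most $2h$ columns such that projection onto their span has squared Frobenius error at most twice that of the best rank-$h$ approximation.

**(F5)** (Chernoff's bound; Laurent and Massart, 2000; Davidson and Szarek, 2001.) Let $W_1,\dots,W_n$ be independent copies of a centered Gaussian vector with $\mathbb E\|W\|^2\le a$. Let $S$ be the empirical second moment matrix of $n$ standard normal vectors in $\mathbb R^h$. Then:

- (a) $\mathbb P(n^{-1}\sum_i\|W_i\|^2>2a)\le e^{-n/8}$.
- (b) $\mathbb P(\operatorname{tr}FS\le\frac12\operatorname{tr}F)\le e^{-n\operatorname{tr}F/16}$ whenever $0\preceq F\preceq I$.
- (c) $\mathbb P(S\succeq I/16)\ge1-e^{-n/32}$ if $n\ge4h$.

To verify (1), suppose that $1<n_a\le n_b<m$. Replacing this pair by $(n_a-1,n_b+1)$ preserves the sum and decreases the product. Some maximizer therefore has at most one entry strictly between $1$ and $m$, which gives (1).

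Concavity gives $n-1\le(m-1)\log_mn$ for $1\le n\le m$, so $p(L)\le(m-1)\log_mL$ for every $L$. Consequently,
$$p(K^4)\le8p(K)\qquad(m\le K\le m^D).\tag{S.1}$$

### Exact Recovery

**Proof of Proposition 3.1.** Normalizing the $z_k$ shows that $\dim\Sigma\le K(\operatorname{pdim}X+n)$. Since $B_X(Y)\otimes\mathbb R^n\subset T_Y$, we obtain
$$n\dim B_X(Y)\le K(\operatorname{pdim}X+n).$$

The linear space $V\otimes\mathbb R^n$ lies in $\Sigma$, and the pieces of $\Sigma$ divide it into finitely many semialgebraic sets. Almost every $Y\in V\otimes\mathbb R^n$ is interior to one of these sets, relative to that linear space. For such a $Y$, a neighbourhood of $Y$ in $V\otimes\mathbb R^n$ lies in a single piece. Thus $V\otimes\mathbb R^n\subset T_Y$, which says that $V\subset B_X(Y)$. ∎

**Lemma S1.** *Every subspace $B\subset\mathcal H_m$ of dimension at most $L$ satisfies $\operatorname{pdim}(\mathcal L\cap B)\le p(L)$.*

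*Proof.* Up to scale, nonzero products $\bigotimes_dx_d$ are covered by finitely many charts, each of which fixes one entry of every $x_d$ to equal $1$. In one chart, let $Z\subset\mathbb R^{D(m-1)}$ be the set of free entries for which the product lies in $B$. Put $\nu=\dim Z$.

By (F1), the projection of $Z$ onto some $\nu$ entries has nonempty interior. Suppose that $n_d-1$ of these entries belong to $x_d$. Form the $\prod_dn_d$ monomials that take, from each $x_d$, either its fixed entry or one of its selected entries. They are distinct monomials in the selected entries, so they are linearly independent as functions on $Z$. Each is also a coordinate of $\bigotimes_dx_d$, and hence comes from a linear functional on $B$. Therefore $\prod_dn_d\le L$ and $\nu=\sum_d(n_d-1)\le p(L)$. ∎

**Proof of Theorem 3.2.** Almost surely all scores of $U_1$ are nonzero. The relation $\sum_kb_k\zeta_k=\sum_lz_l$ then places each $\zeta_k$ in a circuit among the $\zeta$'s and the nonzero $z$'s. This circuit has at most $2K$ members, and it contains some $z_l$ because the $\zeta$'s are independent. By (F2), the initial set $X$ contains every $\zeta_k$. Each later batch is independent of the current $X$ and has a density on $\operatorname{span}(\zeta)\otimes\mathbb R^n$. Proposition 3.1 shows that every update retains all the $\zeta_k$ almost surely.

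It remains to count dimensions. Initially $X$ is a finite union of sets in which at most $2K-2$ factors vary, so $\operatorname{pdim}X\le(2K-2)(m-1)$.

- The first update gives $\dim B_X(Y)\le2K^2m\le K^4$. By Lemma S1 and (S.1), the new set has $\operatorname{pdim}X\le8p(K)$.
- The second gives $\dim B_X(Y)<2K$, and hence $\operatorname{pdim}X\le p(2K-1)$.
- The third gives $\dim B_X(Y)<K+J+1$.

Adding the batch sizes completes the proof. ∎

### Lower Bounds

Put a prior on $\mathcal G_K$ under which $\mathbb E\|U\|^2<\infty$, and let $\bar\Gamma$ be the posterior mean of the covariance operator. Every estimator of dimension at most $K+J$ satisfies
$$\mathbb E[r(\widehat V)\mid U_1,\dots,U_N]=\operatorname{tr}\{(I-P_{\widehat V})\bar\Gamma\}\ge\sum_{i>K+J}\lambda_i(\bar\Gamma),\tag{S.2}$$
where the eigenvalues are in decreasing order. The right side does not depend on the estimator. In particular, $\mathcal R(N,K,J)>0$ if $\bar\Gamma$ almost surely has rank greater than $K+J$.

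The next lemma uses the tangent space method of Terracini. The evaluation of tangent spaces at coordinate tensors follows Catalisano, Geramita and Gimigliano (2002).

**Lemma S2.** *Let $1\le n_d\le m$, $L=\prod_dn_d$ and $\nu=\sum_d(n_d-1)$. Suppose that the positive integers $s$ and $K_0\le\min\{K,L\}$ satisfy*
$$K+J<L+K-K_0\le M,\qquad L\Big(1-\frac{\nu+1}{L}\Big)^s\le K_0-s.\tag{S.3}$$
*Then $N^*(K,J)\ge\max\{1,\lfloor K_0/s\rfloor\}\ge K_0/(2s)$.*

*Proof.* We use independent standard normal scores throughout. For $N=0$, draw $K$ products with independent standard normal factors in $\mathbb R^m$. Then $\bar\Gamma$ is a positive multiple of the identity, so $N^*\ge1$.

Now let $s(N+1)\le K_0$, and let $A=\bigotimes_d\mathbb R^{n_d}\subset\mathcal H_m$. Draw $\zeta_1,\dots,\zeta_{K_0}\in A$ with independent standard normal factors. They are almost surely linearly independent. Take the other $K-K_0$ functions to be fixed coordinate tensors outside $A$, with span $A'$.

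The $A$-components of $N+1$ subjects are given by the polynomial map
$$\Phi=\sum_{k\le K_0}\zeta_k\otimes c_k\in A\otimes\mathbb R^{N+1}$$
of the factors and the score vectors $c_k$. We show that its differential is onto at some point.

Choose disjoint sets $G_1,\dots,G_{N+1}$ of $s$ indices each. Set $c_k=e_i$ for $k\in G_i$, and $c_k=0$ for the remaining indices. Let $T_k$ be the span of the products in $A$ obtained by replacing one factor of $\zeta_k$. The image of the differential contains $\zeta_k\otimes\mathbb R^{N+1}$ for all $k\le K_0$, and $T_k\otimes e_i$ for $k\in G_i$. It therefore suffices to have
$$\operatorname{span}(\zeta_1,\dots,\zeta_{K_0})+\sum_{k\in G_i}T_k=A\quad\text{for every }i.\tag{S.4}$$

Fix $i$. If $\zeta_k$ is a coordinate tensor, then $T_k$ contains the $\nu+1$ coordinate tensors of $A$ that differ from it in at most one factor. Choose the $\zeta_k$ with $k\in G_i$ independently and uniformly among the coordinate tensors of $A$. The expected number left uncovered is $L(1-(\nu+1)/L)^s$. By (S.3), some choice leaves at most $K_0-s$, and the other $\zeta_k$ can be chosen to include these. The $i$th condition in (S.4) thus holds for some factors. It is the nonvanishing of at least one polynomial minor, so it holds for almost all factors. Hence all the conditions hold together for almost all factors.

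The differential of $\Phi$ is consequently onto almost everywhere, and $(U_1,\dots,U_{N+1})$ has a density on $(A\oplus A')^{N+1}$. Given the first $N$ subjects, $U_{N+1}$ has a density on $A\oplus A'$. Its conditional second moment is $\bar\Gamma$, which therefore has rank $L+K-K_0>K+J$. Apply (S.2). ∎

**Proof of Theorem 2.2.** (i) Put $e=\lfloor m/2\rfloor$, and let $L=mn$ be the least multiple of $m$ with $L\ge N+2e$. List the coordinate tensors in the last $D-1$ coordinates as $a_1,a_2,\dots$, so that neighbours differ in one factor. A back-and-forth traversal of the grid gives such a list. A *block* is the $L$-dimensional space $\mathbb R^m\otimes\operatorname{span}(a_i)$, where $i$ runs over $n$ consecutive indices.

Let $\varphi$ be a standard Gaussian linear map from a block to $\mathbb R^e$, and write $\varphi_i(y)=\varphi(y\otimes a_i)$. We claim that $\ker\varphi$ is almost surely spanned by elements of $\mathcal L$. The map
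$$\sum_iy_i\otimes a_i\longmapsto(\varphi_i(y_i))_i$$
has a kernel spanned by products, and it sends $\ker\varphi$ into the tuples with sum zero. Those tuples are spanned by tuples with entries $v,-v$ in two neighbouring positions and zeros elsewhere. Since $2e\le m$, each map $(\varphi_i,\varphi_{i+1})$ is almost surely onto $\mathbb R^{2e}$. Every such tuple is then the image of a product $y\otimes(a_i+a_{i+1})$ in $\ker\varphi$. This proves the claim.

Take $q=\lfloor K/(L-e)\rfloor$ disjoint blocks with independent maps. Let $V$ be the sum of their kernels and the span of $K-q(L-e)$ further coordinate tensors. The blocks and these tensors span a space $A$ of dimension $K+qe\le2K$, so there is room for them in $\mathcal H_m$. Give $U$ the covariance $P_V/K$.

The data in different blocks are independent. Within a block, the $N$ observations span an $N$-dimensional space $S$, and the posterior is invariant under orthogonal maps that fix $S$ pointwise. The posterior mean of the projection onto $(\ker\varphi)^\perp$ is therefore $\frac{e}{L-N}P_{S^\perp}\preceq\frac12I$. Hence $\bar\Gamma\succeq P_A/(2K)$, and (S.2) gives
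$$\mathcal R(N,K,J)\ge\frac{qe-J}{2K}.$$
Finally, $e\ge m/3$. Also $L-e\le N+2m\le K$, so $q\ge K/\{2(N+2m)\}$.

(ii) We may assume that $h<K$. Let $V$ be the true span. Consider the samples in $V^N$ that lie in some $K$-term span $V'$ with $\dim(V\cap V')\le K-h-1$. By (F1), they form a set of dimension at most
$$KD(m-1)+N(K-h-1)<NK,$$
which has probability zero. Outside this set, $P_V(I-P_{V'})P_V$ has rank at most $h$ and norm at most one. Its trace against the covariance operator is $r(V')$, and is at most $\rho_1+\dots+\rho_h$. ∎

**Proof of Theorem 2.1.** *Upper bounds.* Almost surely $K$ subjects span the true space, so $N^*\le K$. If $K<m$, then $p(K)=K-1$ and $Kp(K)/(J+1)\ge K/3$, so this suffices for (ii). If $K\ge m$, use Theorem 3.2, (S.1) and $J\le K$. If $K$ is a power of $m$, then (1) gives $p(2K-1)=p(K)$. Theorem 3.2 then gives the upper bound in (iii), since $J/K\to0$.

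*Lower bound in (i).* Draw the normal in (2) from the standard Gaussian distribution, and give $U$ the covariance $P_V/K$ on the resulting hyperplane $V$. For $N\le K-1$, the posterior calculation in the preceding proof applies with $L=K+1$ and $e=q=1$. It gives $\mathcal R(N,K,0)\ge1/(2K)$.

*Lower bound in (ii), when $J+1\le K/24$.* Call $xm^t$ a *box size* if $x$ and $t\ge0$ are integers with $1\le x<m$. Let $L$ be the largest box size not exceeding $K$. Then $L>K/2$, and the corresponding $n_d$ give $\nu=p(K)\ge1$. Take $K_0=L-J-1\ge K/3$.

The first condition in (S.3) holds because $K+J+1\le M$. If $\nu\ge J+1$, the second holds with $s=1$, and $N^*\ge K/3$.

Otherwise put $u=s(\nu+1)/L$. Since $1-(1-x)^s\ge sx(1-sx/2)$ for $0\le x\le1$, the second condition follows from
$$s(\nu+1)(1-u/2)-s\ge J+1.$$
As $\nu+1\le2\nu$, it is enough that
$$s\nu(1-u)\ge J+1.\tag{S.5}$$
Take $s=\lceil2(J+1)/\nu\rceil\le3(J+1)/\nu$. Then $u\le12(J+1)/K\le1/2$, so (S.5) holds. Lemma S2 gives $N^*\ge Kp(K)/\{18(J+1)\}$.

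*Lower bound in (ii), when $J+1>K/24$.* It suffices to prove that $N^*\ge p(K)/32$. Let $L$ be the least box size exceeding $2K$. Then $L\le\min\{4K,M\}$ and $p(K)\le\nu<L$. If $\nu<23$, the bound $N^*\ge1$ from the start of the proof of Lemma S2 is enough.

Otherwise $K\ge6$. Take $K_0=K$ and $s=\lceil3L/(\nu+1)\rceil$. Then $s\le K/2+1\le4K/5$ and $L\exp(-3)\le K/5$, so (S.3) holds. Since $s\le16K/(\nu+1)$, Lemma S2 gives $N^*\ge(\nu+1)/32$.

*Lower bound in (iii).* Take $L=K$, $\nu=p(K)$ and $K_0=K-J-1$. For fixed $\varepsilon>0$, let $s=\lceil(1+\varepsilon)(J+1)/\nu\rceil$. The hypotheses give $s\sim(1+\varepsilon)J/\nu$ and $u\to0$, so (S.5) eventually holds. Also $K_0/s\to\infty$. Lemma S2 gives
$$N^*\ge(1-o(1))\frac{Kp(K)}{(1+\varepsilon)J},$$
and $\varepsilon$ is arbitrary.

All the lower bounds use the estimator only through (S.2), so they hold for arbitrary subspaces. ∎

**Remark S1.** Under each prior used for Theorem 2.1, at the sample sizes excluded above, every fixed subspace $V'\subset\mathcal H_m$ of dimension $K+J$ has $r(V')=0$ with posterior probability zero. By compactness of the Grassmannian and Fatou's lemma, the supremum over $V'$ of the posterior probability of $\{r(V')\le\varepsilon\}$ tends to zero with $\varepsilon$. Dominated convergence gives the same conclusion unconditionally, uniformly over estimators. These sample sizes therefore also rule out guarantees of the form $r(\widehat V)\le C\eta$ that hold with a fixed positive probability for every $\eta>0$.

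### Oracle Inequalities

Replacing $U$ by $P_{\mathcal H_m}U$ changes the population and empirical errors of subspaces of $\mathcal H_m$ by nonnegative terms that do not depend on the subspace. We may therefore assume that $U\in\mathcal H_m$, with covariance $\Gamma$. Write $\hat r$ for the mean squared residual on a batch of size $n$. Let $r_h(V)$ be the sum of the covariance eigenvalues of $(I-P_V)U$ after the $h$ largest have been removed.

The first lemma says that a well-fitting span can fail in only a few directions.

**Lemma S3.** *There is an absolute constant $C_1$ with the following property. Fix a subspace $V_0$, a number $a>0$, and integers $k\ge1$ and $h\ge C_1k\Lambda/n$. With probability at least $1-2e^{-n/64}$, every $V$ obtained by adding at most $k$ elements of $\mathcal L$ to $V_0$ satisfies*
$$\hat r(V)\le a\ \Longrightarrow\ r_h(V)\le8a.$$

*Proof.* Write $U_i=\Gamma^{1/2}g_i$ with $g_i$ standard normal, and let $S=n^{-1}\sum_ig_ig_i'$. Put
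$$\lambda=8a/h,\qquad Q_V=\Gamma^{1/2}(I-P_V)\Gamma^{1/2},\qquad F_V=Q_V(Q_V+\lambda I)^{-1}.$$
The matrix $Q_V$ has the same eigenvalues as the residual covariance. Moreover, $0\preceq F_V\preceq I$ and $\hat r(V)=\operatorname{tr}Q_VS\ge\lambda\operatorname{tr}F_VS$.

We first construct a net. Each $V$ is generated over $V_0$ by some $k'\le\min\{k,M\}$ products that are independent modulo $V_0$. Let $Z$ have as columns their projections onto $V_0^\perp$. Then $P_V=P_{V_0}+Z(Z'Z)^{-1}Z'$. By Cramer's rule, the entries of $F_V=I-\lambda(Q_V+\lambda I)^{-1}$ are ratios of polynomials of degree at most $2DM^2$ in the $k'Dm$ factor entries, with positive denominators.

Compare each entry with a grid of spacing $1/(64M^2)$ in $[-1,1]$. This involves $O(M^4)$ polynomials. Two matrices with the same sign vector are within $1/(64M)$ in operator norm. By (F3), the family $\{F_V:\operatorname{tr}F_V\ge h/2\}$ contains a net of this radius whose log-cardinality is at most $CkDm\log M=Ck\Lambda$. For large $C_1$, this is at most $nh/64$.

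By (F5b) and a union bound, every member $F$ of the net has $\operatorname{tr}FS\ge h/4$, except with probability $e^{-nh/64}$. By (F5a), $\operatorname{tr}S\le2M$ except with probability $e^{-n/8}$. On these events, $\operatorname{tr}F_V\ge h/2$ implies $\operatorname{tr}F_VS\ge h/4-1/32>h/8$, and hence $\hat r(V)>a$.

Thus $\hat r(V)\le a$ implies $\operatorname{tr}F_V<h/2$. Fewer than $h$ eigenvalues of $Q_V$ then exceed $\lambda$, and the others sum to at most $2\lambda\operatorname{tr}F_V\le8a$. ∎

Those few directions can be learned from a fresh batch.

**Lemma S4.** *Fix $V_0$ with $r_h(V_0)\le a$, and let $n\ge4h$. With probability at least $1-2e^{-n/32}$, every subspace $V\supset V_0$ satisfies $r(V)\le32\hat r(V)+65a$.*

*Proof.* Write $(I-P_{V_0})U=W'+W''$, where $W'$ consists of the first $h$ principal components and $\mathbb E\|W''\|^2\le a$. By (F5c) and (F5a), with the stated probability,
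$$\mathbb E\|(I-P_V)W'\|^2\le\frac{16}{n}\sum_i\|(I-P_V)W_i'\|^2\le16\{2\hat r(V)+4a\}$$
for all $V\supset V_0$. The independent component $W''$ adds at most $a$ to $r(V)$. ∎

If the scores are well conditioned, those directions can also be repaired with few separable functions.

**Lemma S5.** *Under the assumptions of Theorem 3.3(ii), suppose that $r_h(V_0)\le a$. Adding at most $2h$ of the $\zeta_k$ to $V_0$ gives a space $V$ with $r(V)\le8\kappa(a+\tau)+2\tau$.*

*Proof.* Rescale the $\zeta_k$ so that the scores have unit variance. Then $\alpha I\preceq\operatorname{Cov}(b)\preceq\kappa\alpha I$ for some $\alpha>0$. Let $Z$ have columns $(I-P_{V_0})\zeta_k$. Let $P$ project onto the first $h$ principal directions of $(I-P_{V_0})U$. Since $\mathbb E\|U-P_{V^*}U\|^2\le\tau$,
$$\alpha\|(I-P)Z\|_F^2\le\mathbb E\|(I-P)Zb\|^2\le2(a+\tau).$$
By (F4), some set of at most $2h$ columns of $Z$ leaves squared Frobenius error at most $4(a+\tau)/\alpha$. Add the corresponding $\zeta_k$ to $V_0$. Then $\mathbb E\|(I-P_V)P_{V^*}U\|^2\le4\kappa(a+\tau)$, and the claim follows from $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

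**Proof of Theorem 3.3.** In each round we condition on the earlier batches, and $\hat r_t$ denotes the error on batch $t$.

(i) The space $V^*$ is a competitor in the first round, so (F5a) gives $\hat r_1(V_1)\le2\tau$. Lemma S3 with $h=\lceil C_1K\Lambda/n\rceil$ gives $r_h(V_1)\le16\tau$. The space $V_1+V^*$ is a competitor in the second round, so $\hat r_2(V_2)\le2\tau$. The assumption on $n$ ensures that $n\ge4h$, and Lemma S4 gives $r(V_2)\le C\tau$. The failure probabilities sum to at most $Ce^{-cn}$.

(ii) Put $h_t=\lceil\delta^tK\rceil$ and $a_t=(202\kappa)^{t-1}\tau$. We show inductively that round $t$ has a competitor, determined by the earlier batches, whose population error is at most $a_t$. For $t=1$ this is $V^*$.

Given such a competitor, (F5a) yields $\hat r_t(V_t)\le3a_t$. Since $\delta K_t\le3h_t$ and $n\ge C\Lambda/\delta$, Lemma S3 applies and gives $r_{h_t}(V_t)\le24a_t$. Lemma S5 then supplies a competitor with at most $2h_t=K_{t+1}$ new functions and error at most
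$$8\kappa(24a_t+\tau)+2\tau\le a_{t+1}.$$

In the last round, $\hat r_R(V_R)\le3a_R$, $\;r_{h_{R-1}}(V_{R-1})\le24a_{R-1}$ and $n\ge4h_{R-1}$. Lemma S4 gives $r(V_R)\le Ca_R\le(C\kappa)^R\tau$. Each round fails with probability at most $Ce^{-cn}$. The total number of functions is at most
$$K+2\sum_{t=1}^{R-1}\lceil\delta^tK\rceil\le(1+4\delta)K+2R.\qquad∎$$
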